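\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}{Lemma}[subsection]
\newtheorem{remark}{Remark}[subsection]
\DeclareMathOperator{\tr}{tr}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bf High-dimensional Logistic Regression on Estimated Precision Matrices: A Threshold in the Scan Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A brain network used as a covariate has to be estimated from a scan with $T$ time points on $d$ regions. The resulting measurement error is non-additive, differs between subjects and can have infinite variance. We study $k$-sparse logistic regression on $p$ entries of the subject's precision matrix, when the time points are independent Gaussian vectors. If the edges are of order $\tau\le1$, then $T\ge d-1+\tau^{-2}$ time points suffice for the error-free rate $\sqrt{k\log p/n}$, however large the number $n$ of subjects. We assume moment and small-ball conditions on the networks, a bounded $L_1$ norm of the coefficients and, when $T\le d+3$, eigenvalues bounded away from zero. The networks need not be sparse, their distribution is otherwise unknown, and the estimator makes one pass over the data. For $\tau=1$ the requirement is $T\ge d$, and it is exact: root-$n$ estimation of a nonzero edge effect fails for every $T<d$. If $T\le d-d^c$ for some $c>0$, then no estimator is uniformly consistent with polynomially many subjects, even when the only relevant edge is known. The term $\tau^{-2}$ is also necessary in order.
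\end{abstract}
\noindent{\it Keywords:} Classification; conditional score; measurement error models; neuroimaging analysis; Wishart distribution.

\section{Introduction}

Many neuroimaging studies relate an outcome to a subject's functional connectivity. A network is first computed from the subject's time series, often by inverting a covariance matrix, and its edges then enter a sparse regression or a classifier \citep{relion,guha}. The computed edges are only estimates. Their errors do not shrink when more subjects are recruited, so any bias they cause eventually dominates the sampling error. How to divide a budget between subjects and scan time is therefore a practical question \citep{ooi}.

High-dimensional measurement error methods are mainly of two kinds. Corrected estimators use the covariance of an additive error \citep{loh,datta}. Matrix uncertainty selectors do without it, but their error bounds vanish only if the noise does \citep{rosenbaum,sorensen}. \citet{ma} carried the second approach over to Lipschitz losses, and applied it to classification from estimated inverse covariance matrices. Their theory assumes additive Gaussian noise, independent of the covariates, whose variance is $O(1/n)$. For a network this corresponds to a scan whose length grows in proportion to the number of subjects. Analytic bias corrections for estimated individual effects also need $T$ to grow with $n$ \citep{hahn}.

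This leaves open the question behind their application: how long must a scan be for regression on estimated networks to be as accurate, in rate, as regression on the true ones? We answer it for logistic regression on precision matrices with independent Gaussian time points. The answer does not involve the number of subjects. Under the assumptions (A1)--(A3) of Section~\ref{sec:method}, our results are as follows.

(i) If the edges are of order $\tau$ and $T\ge d-1+\tau^{-2}$, an explicit polynomial-time estimator has $L_2$ error of order $\sqrt{k\log p/n}$ for every $n$, with a constant free of $d$, $T$ and $\tau$ (Theorem~\ref{th:upper}). For $\tau=1$ this includes $T=d$, where the inverse sample covariance does not even have a mean.

(ii) With one time point fewer, $T=d-1$, or any smaller number, root-$n$ estimation of a nonzero edge effect is impossible. This holds even for well-conditioned networks with a density (Theorem~\ref{th:zero}).

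(iii) If $d-T$ or $1/(T\tau^2)$ is large, the worst-case number of subjects needed exceeds any fixed power of that quantity, once the target accuracy is small enough (Theorem~\ref{th:lower}). For edges of order one and fixed accuracy, the sample size thus changes from logarithmic in $d$ at $T=d$ to superpolynomial in $d$, for consistency, at $T=d-d^c$.

The construction rests on the fact that the precision matrix is the natural parameter of the Wishart family. Tilting by a logistic model then amounts to shifting the scatter matrix. Eliminating a latent natural parameter in this way is the conditional score principle of \citet{lindsay} and \citet{stefanski}. It was applied to subject-specific random effects by \citet{li}, which is the closest earlier work we know, and it is related to functional differencing \citep{bonhomme}. We combine it with exponential weights as in \citet{huang} and with Wishart integration by parts \citep{haff}. The new steps are to make the resulting equation globally monotone, and to bound its curvature and variance uniformly in the dimension, down to $T=d$. Solving monotone estimating equations by stochastic approximation follows \citet{jn}, and was recently used for logistic regression with missing covariates by \citet{choudhury}. The zero-information argument in (ii) is in the spirit of \citet{chamberlain}. The proof of (iii) combines moment matching \citep{lepski} with a negatively spiked Wishart model \citep{bandeira}.

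Section~\ref{sec:method} gives the model and the theoretical results, Section~\ref{sec:compute} the algorithm, and Section~\ref{sec:discuss} a discussion. All proofs are in the Appendix.

\section{Proposed Methods with Estimated Networks}\label{sec:method}

Each subject has an unobserved positive definite $d\times d$ precision matrix $\Theta$, an outcome $y\in\{-1,1\}$ and a scan $Z\in\mathbb R^{T\times d}$. Given $(\Theta,y)$, the rows of $Z$ are independent $N(0,\Theta^{-1})$. Write $S=Z^\top Z$. We observe $n$ independent copies of $(y,Z)$, and the distribution of $\Theta$ is unknown.

Let $\mathcal E$ be a set of candidate edges $(j,l)$ with $j<l$, possibly all of them, and put $p=|\mathcal E|+1$. For a given scale $\tau\in(0,1]$, the standardized covariates and the outcome model are
\begin{equation}\label{eq:model}
x=\big(1,(\Theta_{jl}/\tau)_{(j,l)\in\mathcal E}\big)\in\mathbb R^p,\qquad
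P(y\mid\Theta)=\frac1{1+e^{-y\ip{x}{\beta^*}}}.
\end{equation}
For symmetric matrices we write $\ip AB=\tr(AB)$. For $b\in\mathbb R^p$, let $B=B(b)$ be the symmetric matrix with $B_{jl}=B_{lj}=b_{jl}/(2\tau)$ for $(j,l)\in\mathcal E$ and zeros elsewhere. Then $\ip xb=b_0+\ip B\Theta$. Fix $M,R\ge1$ and $\kappa,\theta\in(0,1]$. Our assumptions are the following.

\medskip
\noindent{\it (A1)} $E\Theta_{jj}^2\le M^2$ for all regions $j$, and $Ex_e^2\le M^2$ for all coordinates $e$. If $T\le d+3$, also $\Theta\succeq I/M$ almost surely.

\noindent{\it (A2)} $P(|\ip xh|\ge\kappa\|h\|_2)\ge\theta$ for every $h\in\mathbb R^p$.

\noindent{\it (A3)} $\beta^*$ has at most $k\ge1$ nonzero entries, and $\|\beta^*\|_1\le R$.
\medskip

Assumption (A2) is the small-ball condition of \citet{mendelson}. It takes the place of the nondegenerate Gaussian design in \citet{ma}, and (A3) is their assumption on the coefficients. We require neither sparsity of $\Theta$ nor an upper bound on its eigenvalues. The choice $\tau=1$ describes strong edges. The choice $\tau=d^{-1/2}$ is natural for dense well-conditioned networks, whose rows have bounded Euclidean norm.

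\subsection{Case with Long Scans}

Let $T\ge d$, and put $m=T-d+1$ and $\nu=m/2-1$. Given $\Theta$, the matrix $S$ has the Wishart density
\begin{equation}\label{eq:wishart}
p_\Theta(S)=c_\Theta\det(S)^\nu e^{-\ip\Theta S/2},\qquad S\succ0 .
\end{equation}
Replacing $S$ by $S-yB$ produces a factor $e^{-y\ip B\Theta/2}$, which at the true coefficient cancels the dependence of \eqref{eq:model} on $y$. The shifted matrix can leave the positive definite cone, and its inverse has heavy tails. One smooth cutoff deals with both problems.

Fix $L\ge1$ and put $\rho=\min(1/2,L/\sqrt m)$. For $\Delta\succ0$ with inverse $\Omega$, define
\[
U(\Delta)=\frac{\tr(\Omega B\Omega B)}{\rho^2}+\frac{\{m\tr(\Omega B)\}^2}{L^4}+\frac{m\tr\Omega}{Ld},
\qquad \chi(\Delta)=\{1-U(\Delta)\}_+^2,
\]
\[
H(\Delta)=2\nu\chi(\Delta)\,\Omega+4\{1-U(\Delta)\}_+
\Big[\frac{2\Omega B\Omega B\Omega}{\rho^2}+\frac{2m^2\tr(\Omega B)\,\Omega B\Omega}{L^4}+\frac{m\Omega^2}{Ld}\Big].
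\]
With $\Delta=S-yB(b)$, the estimating function of one subject is
\begin{equation}\label{eq:G}
G(b)=-y\,e^{-yb_0/2}\Big(\frac{\det\Delta}{\det S}\Big)^{\nu}
\Big(\chi(\Delta),\ \big(H_{jl}(\Delta)/\tau\big)_{(j,l)\in\mathcal E}\Big)\in\mathbb R^p,
\end{equation}
and $G(b)=0$ if $\Delta$ is not positive definite. Its conditional mean can be computed exactly.

\begin{lemma}\label{lem:identity}
Let $T\ge d$ and $\omega_b(\Theta)=E\{\chi(S)\mid\Theta\}\in[0,1]$. For every $b$,
\[
E\{G(b)\mid\Theta\}=\omega_b(\Theta)\,\frac{\sinh(\ip x{b-\beta^*}/2)}{\cosh(\ip x{\beta^*}/2)}\;x .
\]
\end{lemma}

The right side is a nonnegative weight times an estimating function in the true covariates. The measurement error affects only the weight. In particular $EG(b)$ vanishes at $\beta^*$, and $\ip{EG(b)}{b-\beta^*}\ge0$. The next lemma makes this quantitative, and serves the purpose of a restricted strong convexity condition.

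\begin{lemma}\label{lem:curv}
Assume (A1)--(A3) and $m\tau^2\ge1$. There are positive constants $L,V,c$, depending only on $(M,R,\theta)$, such that for all $\|b\|_1\le3R$,
\[
\max_e E\,G_e(b)^2\le V^2,\qquad
\ip{EG(b)}{b-\beta^*}\ge\mu\|b-\beta^*\|_2^2,\quad\text{where }\mu=c\kappa^2 .
\]
\end{lemma}

Let $\hat\beta$ be the $k$-sparse vector computed from $G$ in Section~\ref{sec:compute}. It uses $k$, $\tau$, a confidence level $\delta$ and the constants in (A1)--(A3), but nothing else about the distribution of $\Theta$.

\begin{theorem}\label{th:upper}
Assume (A1)--(A3) and $T\ge d-1+\tau^{-2}$. There is a constant $C$, depending only on $(M,R,\theta)$, such that for every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\|\hat\beta-\beta^*\|_2\le\varepsilon_n:=\frac C{\kappa^2}\sqrt{\frac{k\log(4p/\delta)}n},
\qquad \|\hat\beta-\beta^*\|_1\le\sqrt{2k}\,\varepsilon_n .
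\]
\end{theorem}

\begin{remark}
This is the rate for error-free covariates. Let $\Theta=I+\tau\xi\xi^\top$, with $\xi$ uniform on $\{-1,1\}^d$. The coordinates of $x$ are orthonormal. By the Bonami and Paley--Zygmund inequalities, (A1)--(A2) hold with $M=2$, $\kappa=1/2$ and $\theta=1/144$. Even if $\Theta$ is observed, the Kullback--Leibler divergence between coefficients $\beta$ and $\beta'$ is at most $n\|\beta-\beta'\|_2^2/8$. The usual Fano argument over sparse vectors then gives a minimax lower bound of order $\sqrt{k\log(p/k)/n}$ when $k\le p/8$ and $k^2\log p\le n$. This matches Theorem~\ref{th:upper} when $k\le p^{1-c}$ for a fixed $c>0$.
\end{remark}

\begin{remark}
For $m\ge5$ and diagonal entries of order one, the unbiased estimate $(m-2)(S^{-1})_{jl}/\tau$ of a covariate has error variance of order $1/(m\tau^2)$. Theorem~\ref{th:upper} lets this variance be of order one, whereas a noise variance of order $1/n$ would need $m\gtrsim n/\tau^2$. For $\tau=d^{-1/2}$, our condition reads $T\ge2d-1$.
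\end{remark}

\begin{theorem}[Sign Consistency]\label{th:sign}
Under the conditions of Theorem~\ref{th:upper}, suppose that every nonzero entry of $\beta^*$ exceeds $2\varepsilon_n$ in absolute value. Then, with probability at least $1-\delta$, the thresholded estimates $\hat\beta_e\mathbf 1\{|\hat\beta_e|>\varepsilon_n\}$ have the same signs as $\beta^*_e$ for all $e$.
\end{theorem}

\subsection{Case with Short Scans}

When $T<d$, the matrix $S$ is singular and the shifts $S-B$ and $S+B$ lie on different algebraic varieties. This rules out every root-$n$ method. Write $P_{\beta,\pi}$ for probabilities when the coefficient is $\beta$ and $\Theta$ has distribution $\pi$.

\begin{theorem}\label{th:zero}
Fix $1\le T<d$, $\tau=1$ and $\beta^*$ with $B(\beta^*)\ne0$. Let $\pi$ have compact support in the positive definite cone, and a Lebesgue density that is positive on a nonempty open set. For every $K>0$ there are $t_n\downarrow0$ and distributions $\pi_n$, with $d\pi_n/d\pi\to1$ uniformly, such that
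\[
\liminf_{n\to\infty}\ \inf_{\tilde\beta}\ \max_{(\beta,\pi')\in\{(\beta^*,\pi),\,((1-t_n)\beta^*,\pi_n)\}}
P_{\beta,\pi'}\big(\|\tilde\beta-\beta\|_2\ge K/\sqrt n\big)\ge\frac14 .
\]
The infimum is over all estimators based on $n$ subjects.
\end{theorem}

By compactness, any such $\pi$ satisfies (A1)--(A2) for some constants, which can be chosen to serve $\pi_n$ for large $n$ as well. Theorem~\ref{th:upper} therefore applies to these models as soon as $T\ge d$. For them, \emph{locally uniform root-$n$ estimation is possible if and only if $T\ge d$}.

Theorem~\ref{th:zero} does not say how much is lost. The next result is non-asymptotic and needs only one candidate edge.

\begin{theorem}\label{th:lower}
Let $\mathcal E=\{(1,2)\}$, $T\ge1$, $\tau\in(0,1]$ and $\gamma=\max\{d-T,\,1/(T\tau^2)\}$. There are universal constants $C$ and $M$ with the following property. If $J$ is an integer with
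\[
1\le J\le\gamma/C\qquad\text{and}\qquad n\le(\gamma/C)^{(J+1)/2},
\]
then there are two models that satisfy (A1)--(A3), with this $M$ and $(\kappa,\theta,k,R)=(1/7,1/6,1,2)$, such that every estimator $\tilde\beta$ satisfies, under one of them,
\[
P\Big(\|\tilde\beta-\beta^*\|_2\ge\tfrac12(12J+6)^{-(4J+2)}\Big)\ge\frac14 .
\]
\end{theorem}

\begin{remark}
Suppose that $T\le d-d^c$ and $n\le d^A$ for fixed $c,A>0$. We can take $J$ to be a constant, so the minimax error stays bounded away from zero as $d\to\infty$. At $T=d$ and $\tau=1$, the error on the same class is $O(n^{-1/2})$ uniformly in $d$. Likewise, if $T\tau^2\to0$, then sample sizes polynomial in $1/(T\tau^2)$ do not give consistency. So both terms of the requirement $T\ge d-1+\tau^{-2}$ are needed, the second up to a constant factor.
\end{remark}

\section{Computations}\label{sec:compute}

We solve $EG(b)=0$ by exponentiated gradient steps \citep{kivinen} on shrinking $L_1$ balls, with the restart scheme of \citet{jkt}. Since $G$ is only known to have two moments, we replace the exponential by $\varphi(s)=1+s+s^2/2>0$, following \citet{catoni}. Take $L,V,\mu$ from Lemma~\ref{lem:curv}, and enlarge $V$ if necessary so that $V\ge\mu R$.

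\subsection{One Stage}

A stage has a center $c\in\mathbb R^p$, a radius $r$, a number $\ell\ge1$ and $N$ new subjects, whose estimating functions are $G^{(1)},\dots,G^{(N)}$. Let $v_1,\dots,v_{2p}$ be the coordinate vectors and their negatives. Put $\eta=V^{-1}\sqrt{3\ell/N}$ and $u_{1,i}=1$. For $t=1,\dots,N$, compute
\[
w_{t,i}=\frac{u_{t,i}}{\sum_{i'}u_{t,i'}},\qquad
b_t=c+r\sum_iw_{t,i}v_i,\qquad
u_{t+1,i}=u_{t,i}\,\varphi\big(-\eta\ip{v_i}{G^{(t)}(b_t)}\big).
\]
The output $c^+$ keeps the $k$ entries of $\bar b=N^{-1}\sum_tb_t$ that are largest in absolute value, and sets the others to zero. Each subject costs $O(Td^2)$ arithmetic operations.

\begin{lemma}\label{lem:stage}
Under the conditions of Lemma~\ref{lem:curv}, if $\|c-\beta^*\|_1\le r\le R$, then with probability at least $1-4pe^{-\ell}$,
\[
\|c^+-\beta^*\|_2^2\le\frac{16rV}\mu\sqrt{\frac\ell N}.
\]
\end{lemma}

\subsection{Parameter Tuning and Initialization}\label{sec:tune}

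Put $\ell_*=\log(4p/\delta)$ and $n_0=\{128kV/(\mu R)\}^2\ell_*$. If $n<8n_0$, run a single stage with $c=0$, $r=R$, $\ell=\ell_*$ and $N=n$. Otherwise, let $q\ge1$ be the largest integer with $2\cdot4^qn_0\le n$. Run stages $s=0,\dots,q-1$ with
\[
r_s=2^{-s}R,\qquad \ell_s=(1+q-s)\ell_*,\qquad N_s=\lceil4^s(1+q-s)n_0\rceil .
\]
The first center is $0$, and each later center is the previous output. The last output is $\hat\beta$. At most $n$ subjects are used, because $n_0\ge1$ and $\sum_s4^s(1+q-s)\le4^q$.

\section{Discussions}\label{sec:discuss}

For logistic regression on precision matrices, the scan length needed for the error-free rate is of order $d+\tau^{-2}$, and is exactly $d$ for edges of order one. It does not depend on the number of subjects. Individual networks need not be estimated consistently for this to hold.

The results have several limitations. They use the logistic model and independent Gaussian time points. A known temporal covariance can be removed by whitening, and an unknown mean costs one time point, but unknown autocorrelation is not covered. The covariates are entries of the precision matrix. Partial correlations with subject-specific scaling are not natural parameters, and Lemma~\ref{lem:identity} does not apply to them, nor to hinge or quantile losses. The constants in our proofs are very large, and we have not evaluated the estimator numerically. Finally, we have not determined the exact minimax rate for $T<d$, or whether sparsity of the individual networks permits shorter scans.

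\appendix
\section{Proofs}

\subsection{Facts on the Wishart Distribution}

Let $T\ge d$ and $\Gamma=S^{-1}$. We can write $\Gamma=\Theta^{1/2}W^{-1}\Theta^{1/2}$, where $W$ is a standard $d\times d$ Wishart matrix with $T$ degrees of freedom, independent of $(\Theta,y)$. Put $\zeta=m\tr(W^{-1})/d$.

\medskip\noindent{\it (W1)} For $m\ge5$ we have $E(\Gamma\mid\Theta)=\Theta/(m-2)$ and, for all $j,l$ \citep{rosen},
\[
\operatorname{Var}(\Gamma_{jl}\mid\Theta)=\frac{m\Theta_{jl}^2+(m-2)\Theta_{jj}\Theta_{ll}}{(m-1)(m-2)^2(m-4)}\le\frac{28\,\Theta_{jj}\Theta_{ll}}{m^3}.
\]

\noindent{\it (W2)} For all $m\ge1$ and every unit vector $u$, we have $E(W^{-1}\mid\zeta)=(\zeta/m)I$ and $E\{(u^\top W^{-1}u)^2\mid\zeta\}\le3(\zeta/m)^2$. This follows from rotation invariance: given the eigenvalues, the second moment is $\{(\tr W^{-1})^2+2\tr W^{-2}\}/\{d(d+2)\}$.

\medskip\noindent{\it (W3)} For all $m\ge1$, $P(\zeta>a_0)\le1/4$, where $a_0=2e\cdot48^2$. To see this, note that (W2) and the Paley--Zygmund inequality give $P\{(W^{-1})_{11}\ge\zeta/(2m)\mid\zeta\}\ge1/12$. Also $1/(W^{-1})_{11}\sim\chi^2_m$ \citep[Section 3.2]{muirhead}. By the Chernoff bound,
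\[
P(\zeta>a_0)\le12P(\chi_m^2<2m/a_0)\le12(2e/a_0)^{m/2}\le1/4 .
\]

\subsection{Proof of Lemma~\ref{lem:identity}}

Put $g(\Delta)=\det(\Delta)^\nu\chi(\Delta)$ for $\Delta\succ0$, and $g=0$ elsewhere. On the support of $g$ we have $\tr\Omega\le Ld/m$, so this support stays away from the boundary of the cone. Hence $g$ is continuously differentiable on the whole space of symmetric matrices, and $g$ and $\nabla g$ grow at most polynomially. The square bracket in the definition of $H$ equals $-\nabla U$, and $\nabla\log\det\Delta=\Omega$. Therefore $2\nabla g=\det(\Delta)^\nu H$. Integration by parts gives
\[
c_\Theta\int g(\Delta)e^{-\ip\Theta\Delta/2}\,d\Delta=\omega_b(\Theta),\qquad
c_\Theta\int2\nabla g(\Delta)e^{-\ip\Theta\Delta/2}\,d\Delta=\omega_b(\Theta)\,\Theta .
\]
On the support of $g$, the matrix $\Omega^{1/2}B\Omega^{1/2}$ has norm at most $\rho\le1/2$, so $\Delta\pm B\succ0$. We may thus substitute $S=\Delta+yB$ in \eqref{eq:wishart} without meeting the boundary. The factor $\det(S)^\nu$ cancels against \eqref{eq:G}, and we obtain
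\[
E\{G(b)\mid\Theta,y\}=-y\,e^{-y\ip xb/2}\,\omega_b(\Theta)\,x .
\]
It remains to sum over $y$ with $P(y\mid\Theta)=e^{y\ip x{\beta^*}/2}/\{2\cosh(\ip x{\beta^*}/2)\}$. \qed

\subsection{Proof of Lemma~\ref{lem:curv}}

Set $\Lambda_0=16RM/\theta$ and $L=64a_0\Lambda_0$. In this proof $C$ depends only on $(M,R,\theta)$. For $\Delta\succ0$ write $A=\Omega^{1/2}B\Omega^{1/2}$, so that
\[
U(\Delta)=\rho^{-2}\|A\|_F^2+L^{-4}(m\tr A)^2+m\tr\Omega/(Ld).
\]

\medskip\noindent{\it Second moments.} Let $\Delta=S-yB$. The vector $G(b)$ vanishes outside the event $\mathcal U=\{\Delta\succ0,\ U(\Delta)<1\}$. On $\mathcal U$,
\[
\|A\|_F\le\rho,\qquad m|\tr A|\le L^2,\qquad m\tr\Omega\le Ld,\qquad
\Gamma=\Omega^{1/2}(I+yA)^{-1}\Omega^{1/2}.
\]
Since $|\nu|\le m/2$ and $\|A\|_{op}\le1/2$,
\[
|\nu\log\det(I+yA)|\le\tfrac m2\big(|\tr A|+\|A\|_F^2\big)\le L^2 .
\]
So the scalar factor in \eqref{eq:G} is at most $e^{3R/2+L^2}$ in absolute value. This settles the intercept coordinate.

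For the edges, $-\nabla U=\Omega^{1/2}A'\Omega^{1/2}$ with
\[
A'=2\rho^{-2}A^2+2L^{-4}m^2(\tr A)A+\frac{m\Omega}{Ld},\qquad
\|A'\|_{op}\le2+\frac{2m\rho}{L^2}+1\le5\sqrt m .
\]
Moreover $\frac23\Omega\preceq\Gamma\preceq2\Omega$ and $|\Omega_{jl}-\Gamma_{jl}|\le2\rho\sqrt{\Omega_{jj}\Omega_{ll}}$. Using $m\rho\le L\sqrt m$, we find that on $\mathcal U$
\begin{equation}\label{eq:H}
|H_{jl}|\le m|\Omega_{jl}|+20\sqrt{m\,\Omega_{jj}\Omega_{ll}}\le m|\Gamma_{jl}|+C\sqrt{m\,\Gamma_{jj}\Gamma_{ll}} .
\end{equation}
If $m\ge5$, then (W1), (A1) and $m\tau^2\ge1$ give
\[
E(H_{jl}^2\mathbf 1_{\mathcal U})\le C\{E\Theta_{jl}^2+E(\Theta_{jj}\Theta_{ll})/m\}\le C\tau^2 .
\]
If $m\le4$, then $\tau\ge1/2$ and $\Theta\succeq I/M$. On $\mathcal U$ we have $\tr(W^{-1})\le M\tr\Gamma\le2MLd/m$, that is, $\zeta\le2ML$. By (W2), $E(\Gamma_{jj}^2\mathbf 1_{\mathcal U}\mid\Theta)\le12M^2L^2\Theta_{jj}^2$. As $|\Gamma_{jl}|\le\sqrt{\Gamma_{jj}\Gamma_{ll}}$, inequality \eqref{eq:H} again gives $E(H_{jl}^2\mathbf 1_{\mathcal U})\le C\tau^2$. The first claim follows.

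\medskip\noindent{\it Curvature.} Let $D$ be the diagonal matrix with $D_{jj}=\sum_l|B_{jl}|$. Then $-D\preceq B\preceq D$ and $\tr D\le3R/\tau$. For every $\Delta\succ0$, it follows that the nuclear norm of $A$ satisfies
\begin{equation}\label{eq:nuc}
\|A\|_*\le\tr(\Omega D).
\end{equation}
Define
\[
\Lambda=\tau\ip D\Theta+\tr\Theta/d+|\ip B\Theta|+|\ip x{\beta^*}| .
\]
By (A1), $E\Lambda\le8RM$, so $P(\Lambda>\Lambda_0)\le\theta/2$. We claim that
\begin{equation}\label{eq:omega}
\omega_b(\Theta)\ge e^{-L^3}/8\qquad\text{whenever }\Lambda\le\Lambda_0 .
\end{equation}
Fix such a $\Theta$, and note that $\ip D\Theta\le\Lambda_0\sqrt m$. By (W2), the conditional means of $m\tr\Gamma/d$ and $m\tr(\Gamma D)$ given $\zeta$ are $\zeta\tr\Theta/d$ and $\zeta\ip D\Theta$. By (W3) and Markov's inequality, the event
\[
\mathcal A=\Big\{\frac{m\tr\Gamma}{Ld}\le\frac18,\quad \tr(\Gamma D)\le\frac L{8\sqrt m}\Big\}
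\]
has probability at least $1-1/4-1/8-1/8=1/2$.

Suppose first that $m\ge4L^2$, so that $\rho=L/\sqrt m$. We evaluate $U$ at $\Delta=S$. On $\mathcal A$, inequality \eqref{eq:nuc} gives $\|A\|_F\le\rho/8$. By (W1) and the bound $\sum_{j,l}|B_{jl}|\sqrt{\Theta_{jj}\Theta_{ll}}\le\ip D\Theta$,
\[
E\{m|\tr(\Gamma B)|\mid\Theta\}\le2|\ip B\Theta|+6\ip D\Theta/\sqrt m\le8\Lambda_0 .
\]
Thus $m|\tr A|\le32\Lambda_0\le L^2/4$ with probability at least $3/4$. With probability at least $1/4$ we therefore have $U(S)\le1/64+1/16+1/8<1/2$. Hence $\omega_b(\Theta)\ge1/16$, which implies \eqref{eq:omega}.

Suppose next that $m<4L^2$, so that $\rho=1/2$. For $S$ in $\mathcal A$ we evaluate $U$ at $\Delta=S+2LD$. Then $\Omega\preceq\Gamma$, and $\|A\|_{op}\le1/(2L)$ because $\Delta\succeq\pm2LB$. By \eqref{eq:nuc},
\[
\|A\|_F^2\le\|A\|_{op}\|A\|_*\le1/16,\qquad m|\tr A|\le L\sqrt m/8\le L^2/4 .
\]
So $U(\Delta)\le1/4+1/16+1/8<1/2$ and $\chi(\Delta)\ge1/4$. Since $\nu\ge-1/2$,
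\[
\frac{p_\Theta(S+2LD)}{p_\Theta(S)}=e^{-L\ip D\Theta}\det(I+2L\Gamma D)^\nu
\ge e^{-L\ip D\Theta-L\tr(\Gamma D)}\ge e^{-2L^2\Lambda_0-L^2/8}\ge e^{-L^3}.
\]
Hence $\omega_b(\Theta)\ge\int_{\mathcal A}\chi(S+2LD)\,p_\Theta(S+2LD)\,dS\ge e^{-L^3}/8$. This proves \eqref{eq:omega}.

Finally, let $h=b-\beta^*$. By (A2), the event $\{|\ip xh|\ge\kappa\|h\|_2,\ \Lambda\le\Lambda_0\}$ has probability at least $\theta/2$. Lemma~\ref{lem:identity} and the inequality $u\sinh(u/2)\ge u^2/2$ give
\[
\ip{EG(b)}h\ge E\,\frac{\omega_b(\Theta)\ip xh^2}{2\cosh(\ip x{\beta^*}/2)}
\ge\frac{\theta e^{-L^3}}{32\cosh(\Lambda_0/2)}\,\kappa^2\|h\|_2^2 .
\]
This is the second claim. \qed

\subsection{Proofs of Lemma~\ref{lem:stage} and Theorems~\ref{th:upper} and~\ref{th:sign}}

\begin{proof}[Proof of Lemma~\ref{lem:stage}]
Every iterate satisfies $\|b_t\|_1\le2r+R\le3R$, so Lemma~\ref{lem:curv} applies to it. Put $z_{t,i}=\ip{v_i}{G^{(t)}(b_t)}$. Let $E_t$ denote expectation given the earlier subjects, and put $f_{t,i}=E_tz_{t,i}$, $\bar f_t=\sum_iw_{t,i}f_{t,i}$ and $\Phi_t=\sum_iu_{t,i}$. Then
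\[
E_t(\Phi_{t+1}/\Phi_t)\le e^{-\eta\bar f_t+\eta^2V^2/2},\qquad
E_t\,\varphi(\eta z_{t,i})\le e^{\eta f_{t,i}+\eta^2V^2/2}.
\]
These inequalities define $2p+1$ positive supermartingales. By Markov's inequality, with probability at least $1-(2p+1)e^{-\ell}$, we have for all $i$
\[
\log\frac{\Phi_{N+1}}{2p}\le-\eta\sum_t\bar f_t+\frac{N\eta^2V^2}2+\ell,\qquad
\sum_t\log\varphi(\eta z_{t,i})\le\eta\sum_tf_{t,i}+\frac{N\eta^2V^2}2+\ell .
\]
We may assume $\ell\ge\log(4p)$, since otherwise there is nothing to prove. The identity $\varphi(s)\varphi(-s)=1+s^4/4\ge1$ gives
\[
\log\Phi_{N+1}\ge\log u_{N+1,i}\ge-\sum_t\log\varphi(\eta z_{t,i}).
\]
Combining the three bounds, $\eta\sum_t(\bar f_t-f_{t,i})\le N\eta^2V^2+3\ell=6\ell$ for every $i$.

Write $\beta^*=c+r\sum_iw_i^*v_i$ with a probability vector $w^*$. Then $r(\bar f_t-\sum_iw_i^*f_{t,i})=\ip{E_tG^{(t)}(b_t)}{b_t-\beta^*}$. By Lemma~\ref{lem:curv} and convexity,
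\[
\mu\|\bar b-\beta^*\|_2^2\le\frac\mu N\sum_t\|b_t-\beta^*\|_2^2\le\frac{6\ell r}{\eta N}\le4rV\sqrt{\ell/N}.
\]
The vector $c^+$ is a nearest $k$-sparse vector to $\bar b$, so $\|c^+-\beta^*\|_2\le2\|\bar b-\beta^*\|_2$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:upper} and~\ref{th:sign}]
Suppose that $n\ge8n_0$, and that the center of stage $s$ is within $L_1$ distance $r_s$ of $\beta^*$. This holds for $s=0$. We have $N_s\ge\{128kV/(\mu r_s)\}^2\ell_s$. By Lemma~\ref{lem:stage}, the output satisfies $\|c^+-\beta^*\|_2^2\le r_s^2/(8k)$, except with probability $4pe^{-\ell_s}\le\delta2^{s-q}$. Since $c^+-\beta^*$ is $2k$-sparse, its $L_1$ norm is then at most $r_s/2=r_{s+1}$. By induction and the maximality of $q$, with probability at least $1-\delta$,
\[
\|\hat\beta-\beta^*\|_2^2\le\frac{4^{1-q}R^2}{8k}\le\frac{4R^2n_0}{kn}=\Big(\frac{256V}\mu\Big)^2\frac{k\ell_*}n .
\]
If $n<8n_0$, then $R\le128\sqrt8\,k(V/\mu)\sqrt{\ell_*/n}$, and a single application of Lemma~\ref{lem:stage} gives the same bound. The $L_1$ bound follows from $2k$-sparsity. Theorem~\ref{th:sign} follows from $\|\hat\beta-\beta^*\|_\infty\le\varepsilon_n$.
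\end{proof}

\subsection{Proof of Theorem~\ref{th:zero}}

Both lower bounds use Le Cam's lemma. If the laws of the sample under two models are within total variation distance $1/2$, then under one of them any estimator misses by at least half the distance between the coefficients, with probability at least $1/4$.

Let $B=B(\beta^*)$, and take expectations under $(\beta^*,\pi)$. We first show that
\begin{equation}\label{eq:complete}
Ef(y,S)^2<\infty\ \text{ and }\ E\{f(y,S)\mid\Theta\}=0\text{ a.s.}\qquad\Longrightarrow\qquad f(y,S)=0\text{ a.s.}
\end{equation}
Let $\lambda_y$ be the image of the signed measure $e^{y\beta_0^*/2}f(y,Z^\top Z)\,dZ$ under the map $Z\mapsto Z^\top Z-yB$. The hypothesis says that
\[
\int e^{-\ip\Theta\Delta/2}\,(\lambda_1+\lambda_{-1})(d\Delta)=0
\]
for almost every $\Theta$ in an open set, with both integrals converging absolutely. If they converge at $\Theta_0$, then they converge and are continuous on $\{\Theta\succ\Theta_0\}$. So the Laplace transform vanishes on an open set, and $\lambda_1+\lambda_{-1}=0$.

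The measure $\lambda_1$ is concentrated on $\mathcal V=\{\Delta:\operatorname{rank}(\Delta+B)\le T\}$. We claim that $|\lambda_{-1}|(\mathcal V)=0$. It suffices to show that $\operatorname{rank}(Z^\top Z+2B)>T$ for almost every $Z$. Choose a unit vector $u$ with $u^\top Bu\ne0$. Since $T<d$, there are orthonormal vectors $u_1,\dots,u_T$ orthogonal to $u$. The determinant of $Z^\top Z+2B$ compressed to the span of $u_1,\dots,u_T,u$ is a polynomial in $Z$. When $Z$ has rows $tu_i^\top$, it equals $2(u^\top Bu)t^{2T}+O(t^{2T-2})$. So this polynomial is not identically zero, and it is nonzero almost everywhere. Thus $\lambda_1$ and $\lambda_{-1}$ are mutually singular. Both must vanish, which proves \eqref{eq:complete}.

By \eqref{eq:complete}, the operator $a\mapsto E\{a(\Theta)\mid y,S\}$ on $L^2(\pi)$ has an injective adjoint. Its range is therefore dense in the square integrable functions of $(y,S)$. Let $s(y,\Theta)$ be the derivative of $\log P(y\mid\Theta)$ along the path $(1-t)\beta^*$ at $t=0$. It is bounded and has mean zero. For any $\epsilon>0$ we can choose a bounded $a$ with
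\[
\|E(s+a\mid y,S)\|_{L^2}\le\epsilon .
\]
Centering $a$ does not increase this norm, so we assume $Ea=0$.

Consider the model with coefficient $(1-t)\beta^*$ and distribution $(1+ta)\pi$. Its likelihood ratio for $(\Theta,y,Z)$ is $1+t(s+a)+O(t^2)$, uniformly, by compactness of the support. The conditional law of $\Theta$ given $(y,Z)$ depends only on $(y,S)$. The likelihood ratio for $(y,Z)$ is therefore $1+tE(s+a\mid y,S)+O(t^2)$, and the chi-square divergence is at most $\{t\epsilon+O(t^2)\}^2$. Take $t_n=2K/(\|\beta^*\|_2\sqrt n)$ and $\epsilon=\|\beta^*\|_2/(4K)$. The chi-square divergence for $n$ subjects is at most $e^{1/4+o(1)}-1<1$ for large $n$. So the total variation distance is at most $1/2$, while the coefficients are $2K/\sqrt n$ apart. \qed

\subsection{Proof of Theorem~\ref{th:lower}}

We construct two logistic models for a scalar $X\in[0,1]$ that have the same low-order moments. We then embed $X$ as $\Theta_{12}/\tau$ so that the scan reveals little more than those moments.

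\medskip\noindent{\it Step 1: two logistic models with matching moments.} Put $N=2J+1\ge3$ and $\epsilon=(6N)^{-2N}$. We construct two distributions of $(X,y)$ on $\{0,1/N,\dots,1\}\times\{-1,1\}$. They will be logistic, with zero intercept and slopes $1$ and $1+\epsilon$, and will have the same values of
\begin{equation}\label{eq:moments}
E(X^j\mathbf 1\{y=1\})\quad\text{and}\quad E(X^j\mathbf 1\{y=-1\}),\qquad 0\le j\le J .
\end{equation}
Let $q=e^{1/N}$ and $\tilde q=e^{(1+\epsilon)/N}<2$. The first distribution gives masses $a_i=1/\{(N+1)(1+q^i)\}$ and $a_iq^i$ to the points $(i/N,-1)$ and $(i/N,1)$. Put $P(z)=\sum_{i=0}^Na_iz^i$. Let $P_1$ be the Taylor polynomial of degree $J$ at $\tilde q$ of
\[
\frac{P(qz/\tilde q)-P(z)}{(z-1)^{J+1}},
\]
and define $\tilde P(z)=P(z)+(z-1)^{J+1}P_1(z)=\sum_{i=0}^N\tilde a_iz^i$. Both $\tilde P(z)-P(z)$ and $\tilde P(\tilde qz)-P(qz)$ vanish to order $J+1$ at $z=1$. Hence the masses $\tilde a_i$ and $\tilde a_i\tilde q^i$ reproduce \eqref{eq:moments}. In particular, they sum to one.

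We check that they are positive. On the disc $|z-\tilde q|\le1/(2N)$ we have $|z-1|\ge1/(2N)$ and $|z|^N\le e^{5/2}<13$. The coefficients of $P(qz/\tilde q)-P(z)$ have $L_1$ norm at most $\epsilon$. By Cauchy's estimate, the $j$th Taylor coefficient of $P_1$ at $\tilde q$ is at most $13\epsilon(2N)^{J+1+j}$ in absolute value. The coefficients of $(z-\tilde q)^j$ have $L_1$ norm at most $3^j$. Therefore
\[
\sum_i|\tilde a_i-a_i|\le2^{J+1}\cdot13\epsilon(2N)^{J+1}\cdot2(6N)^J\le26(6N)^{-N}\le\frac1{8(N+1)}\le\frac12\min_ia_i .
\]
So under both distributions every grid value of $X$ has probability at least $1/\{2(N+1)\}$.

It follows that each of $[0,1/3]$ and $[2/3,1]$ has probability at least $1/6$. If $|h_0+h_1X|<1/7$ at some point of each interval, then $|h_1|<6/7$ and $|h_0|<3/7$, so $\|h\|_2<1$. Thus (A2) holds for $x=(1,X)$ with $\kappa=1/7$ and $\theta=1/6$.

Given $(X,y)$, let the angle $\psi$ equal $\arcsin X$ or $\pi-\arcsin X$ with equal probabilities. Then $\sin\psi=X$, and $E(e^{\mathrm ij\psi}\mid X,y)$ is a polynomial in $X$ of degree at most $|j|$. For each $y$, let $\lambda_y$ be the difference between the two sub-probability distributions of $\psi$ on that outcome. It has total variation norm at most $2$, and its Fourier coefficients $\hat\lambda_y(j)$ vanish for $|j|\le J$.

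\medskip\noindent{\it Step 2: a Gaussian experiment on the circle.} Let
\[
Q_\psi=\begin{pmatrix}\cos\psi&\sin\psi\\ \sin\psi&-\cos\psi\end{pmatrix}.
\]
For $h_1,\dots,h_T\in[0,1/2]$, let $f_\psi$ be the density of $\bigotimes_tN(0,I-h_tQ_\psi)$, and put $\sigma=\sum_th_t^2$. We claim that
\begin{equation}\label{eq:circle}
\Big\|\int f_\psi\,\lambda_y(d\psi)\Big\|_{L^1}\le7(4\sigma)^{(J+1)/2}.
\end{equation}
This is trivial if $\sigma\ge1/4$, so let $0<\sigma<1/4$. Let $\phi$ be the standard normal density on $\mathbb R^{2T}$. The product $Q_\psi Q_{\psi'}$ is a rotation by $\psi-\psi'$, so a Gaussian integral gives
\[
\int\frac{f_\psi f_{\psi'}}\phi=\prod_t\det(I-h_t^2Q_\psi Q_{\psi'})^{-1/2}=\Psi(e^{\mathrm i(\psi-\psi')}),\qquad
\Psi(z)=\prod_t(1-h_t^2z)^{-1/2}(1-h_t^2/z)^{-1/2}.
\]
On $|z|=1/(2\sigma)$ we have $|\Psi(z)|\le\exp(\sigma|z|+\sigma/|z|)\le e$. The Laurent coefficients $c_j=c_{-j}$ of $\Psi$ therefore satisfy $|c_j|\le e(2\sigma)^{|j|}$. By the Cauchy--Schwarz inequality, the square of the left side of \eqref{eq:circle} is at most
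\[
\sum_{|j|>J}c_j|\hat\lambda_y(j)|^2\le16e(2\sigma)^{J+1}.
\]
This proves \eqref{eq:circle}.

\medskip\noindent{\it Step 3: the case $\gamma=1/(T\tau^2)$.} Here $\tau\le1/2$, since $\gamma\ge C$. Let $\Theta$ be block diagonal with blocks $I+\tau Q_\psi$ and $I_{d-2}$. Then $\Theta_{12}=\tau X$ and (A1) holds. Up to a fixed scaling, the first two columns of $Z$ form the experiment of Step 2 with $h_t=\tau$, so $\sigma=1/\gamma$. The other columns are independent of $(\psi,y)$ and of the first two. By \eqref{eq:circle}, the total variation distance for one subject is at most $7(4/\gamma)^{(J+1)/2}$.

\medskip\noindent{\it Step 4: the case $\gamma=d-T$.} By taking $C$ large we may assume $\gamma\ge8(J+1)$. Put $\varepsilon=(\gamma-4)/d$ and $c=1+2\tau\le3$. Let
\[
\Theta=I+\xi\xi^\top,\qquad \xi=(\xi_{(1)},\xi_{(2)}),\qquad
\xi_{(1)}=\sqrt{2\tau}\,\big(\cos(\psi/2),\sin(\psi/2)\big).
\]
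Here $\xi_{(2)}\in\mathbb R^{d-2}$ is independent of $(\psi,y)$, with density proportional to
\[
(c+\|\xi_{(2)}\|_2^2)^{-T/2}\exp(-\varepsilon\|\xi_{(2)}\|_2^2/2).
\]
Then $\xi_{(1)}\xi_{(1)}^\top=\tau(I+Q_\psi)$. In particular $\Theta_{12}=\tau X$, $\Theta\succeq I$ and $\det\Theta=c+\|\xi_{(2)}\|_2^2$.

We verify the moment bound in (A1). The law of $s=\|\xi_{(2)}\|_2^2$ is that of $\chi^2_{\gamma-2}/\varepsilon$, reweighted by $(1+c/s)^{-T/2}\le1$. By Jensen's inequality, the mean of this weight is at least $\exp[-cT\varepsilon/\{2(\gamma-4)\}]\ge e^{-3/2}$. Hence $Es^2\le e^{3/2}\gamma(\gamma-2)/\varepsilon^2$, which is at most a universal multiple of $d^2$. By spherical symmetry, each coordinate of $\xi_{(2)}$ has fourth moment $3Es^2/\{d(d-2)\}$. So (A1) holds with a universal $M$.

Split $Z=(Z_{(1)},Z_{(2)})$ in the same way as $\xi$. Put $K=Z_{(2)}Z_{(2)}^\top$ and $\Pi=\varepsilon(K+\varepsilon I)^{-1}$. The factor $\det(\Theta)^{T/2}$ in the likelihood cancels the first factor in the density of $\xi_{(2)}$. Integrating out $\xi_{(2)}$, we find that the density of $Z$ given $(\psi,y)$ is proportional to
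\[
e^{-\|Z\|_F^2/2}\,\det(K+\varepsilon I)^{-1/2}\exp\big\{-\tfrac12(Z_{(1)}\xi_{(1)})^\top\Pi\,(Z_{(1)}\xi_{(1)})\big\}.
\]
Let $\eta_t\in(0,1]$ be the eigenvalues of $\Pi$. Given $Z_{(2)}$, rotate the rows of $Z_{(1)}$ by the eigenvectors of $\Pi$. They become independent, with precision matrices $I+\tau\eta_t(I+Q_\psi)$. After rescaling, this is the experiment of Step 2 with
\[
h_t=\frac{\tau\eta_t}{1+\tau\eta_t}\le\min(1/2,\eta_t),\qquad\text{so that}\qquad \sigma\le\varepsilon^2\tr K^{-2}.
\]
Integrating out $Z_{(1)}$ contributes the factor $\det(I+2\tau\Pi)^{-1/2}$. Thus $Z_{(2)}$ is independent of $(\psi,y)$, with density proportional to $e^{-\|Z_{(2)}\|_F^2/2}\det(K+c\varepsilon I)^{-1/2}$.

It follows that $K$ has the standard $T\times T$ Wishart law with $d-3$ degrees of freedom, reweighted by $\det(I+c\varepsilon K^{-1})^{-1/2}\le1$. Under that Wishart law, $E\tr K^{-1}=T/(\gamma-4)$. By Jensen's inequality, the mean weight is again at least $e^{-3/2}$. So the law of $K$ is at most $e^{3/2}$ times the Wishart law.

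Under the Wishart law, the first column of $K^{-1}$ is $(K^{-1})_{11}$ times the vector formed by $1$ and the negated regression coefficients of the first coordinate on the others. The standard distribution theory for these quantities \citep[Section 3.2]{muirhead} gives
\[
(K^{-2})_{11}\overset d=(\chi^2_{\gamma-2})^{-2}\big(1+\chi^2_{T-1}/\chi^2_{\gamma-1}\big),
\]
with independent chi-square variables. As $\gamma\ge8(J+1)$, the $L^{J+1}$ norms of $1/\chi^2_{\gamma-2}$ and $1/\chi^2_{\gamma-1}$ are at most $2/\gamma$, and that of $\chi^2_{T-1}$ is at most $d$. By independence and Minkowski's inequality, the $L^{(J+1)/2}$ norm of $\varepsilon^2\tr K^{-2}$ is at most
\[
(\gamma/d)^2\,T\,(2/\gamma)^2(1+2d/\gamma)\le12/\gamma .
\]
Averaging \eqref{eq:circle} over $Z_{(2)}$, we conclude that the total variation distance for one subject is at most $7e^{3/2}(48/\gamma)^{(J+1)/2}$.

In both cases, for a large enough universal $C$, the distance for $n\le(\gamma/C)^{(J+1)/2}$ subjects is at most $1/2$. The two coefficient vectors are $(0,1)$ and $(0,1+\epsilon)$, where $\epsilon=(12J+6)^{-(4J+2)}$. Le Cam's lemma completes the proof. \qed

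\end{document}
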